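# Reading Pooled Evidence at a Deadline: A Short Proof of First-Order Rate Optimality for Independent Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the rate-optimality theorem of Dubey and Huo (2026) for pooled sequential evidence. The model has finitely many independent i.i.d. streams with common simple null and alternative laws, and both Kullback–Leibler divergences are finite and positive. Suppose that $l\ge1$ streams in a tested group follow the alternative, each with mean log likelihood ratio $D$, and let $\alpha\downarrow0$ with the model and weights fixed. The theorem identifies $\log(1/\alpha)/(lD)$ as the best first-order rejection delay, in probability, at level $\alpha$. A full-support mixture of likelihood ratios attains it under uncapped monitoring or a sufficiently fast-growing horizon. For the lower bound, we write the indicator of an early rejection as a product of two factors, one with mean at most one and one tending to zero. No stopped likelihood ratio, running maximum or truncation is needed. A single pathwise calculation then gives the rate of every fixed mixture. The same change of measure also yields the Bayes and worst-case expected-log optimality results in this model, the latter without a minimax theorem or a coupling.

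**Keywords:** change of measure, closed testing, e-value, growth-rate optimality, sequential testing.

## 1. Introduction

A study that follows several data streams can often detect an effect sooner by combining them. The difficulty is that the analyst does not know which streams are *active*, that is, follow the alternative. An average of the streams' likelihood ratios grows only as fast as its best term, and their product is pulled down by every null stream.

Dubey and Huo (2026), abbreviated DH below, test the hypothesis that a group of streams is entirely null by mixing likelihood ratios over the possible active subsets. With exchangeable weights this is their prior-weighted elementary-symmetric-polynomial mixture, or PEM statistic. The result that gives their paper its title is that this mixture is rate optimal (DH, Proposition 4.12 and Corollary 4.13). We take it as the main theorem and prove all of its assertions. We also reprove their expected-log optimality results.

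All our statements assume independent i.i.d. streams with common null density $f_0$ and alternative density $f_A$, and finite positive divergences in both directions. Write $D=\mathrm{KL}(f_A\|f_0)$. Limits as $\alpha\downarrow0$ keep the number of streams, the active set and the weights fixed.

1. **Rejection rates.** If $l\ge1$ streams in the group are active, every level-$\alpha$ rule has first-order delay at least $\log(1/\alpha)/(lD)$ in probability. An uncapped mixture monitored at $1/\alpha$ attains this delay exactly when it gives the true active subset positive weight (Theorem 4.1).

2. **Horizons and individual hypotheses.** The optimal delay persists for valid boundaries at most $1/\alpha$, provided the horizon eventually exceeds that delay by a fixed factor greater than one. Closed testing with full-support weights rejects an individual false hypothesis with first-order delay $\log(1/\alpha)/D$, under the corresponding horizon condition (Corollary 4.2).

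3. **Expected log evidence.** At each time $t\ge1$, the prior-matched mixture is the unique Bayes optimum, and the arithmetic mean is a worst-case optimum (Theorem 4.3).

The conclusions are DH's, apart from small sharpenings, and the ingredients are classical. The contribution is a shorter route between them. The only limit theorem we assume is the strong law of large numbers, and we use no result of DH.

Section 2 gives the model and earlier work, §3 explains the argument, and §4 states the results. Sections 5 and 6 compare the proofs and discuss their scope. Complete proofs are in Appendices A and B.

## 2. Problem formulation

### 2.1. Streams, hypotheses, and mixtures

The data are $K$ independent streams $(X_{k,s})_{s\ge1}$, each observed once per round. Let $\mathcal F_t$ be generated by the first $t$ rounds of all streams. Stream $k$ is i.i.d. $f_A$ if $k$ belongs to the active set $h\subseteq\{1,\dots,K\}$, and i.i.d. $f_0$ otherwise. The hypothesis $H_k$ is $k\notin h$, and $H_S=\bigcap_{k\in S}H_k$.

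**Assumption 2.1 (Finite information).** Both $D=\mathrm{KL}(f_A\|f_0)$ and $\bar D=\mathrm{KL}(f_0\|f_A)$ lie in $(0,\infty)$.

This model and assumption, which are those of DH, hold throughout. The likelihood ratios

$$
L_{k,t}=\prod_{s\le t}\frac{f_A(X_{k,s})}{f_0(X_{k,s})},
\qquad
L_{d,t}=\prod_{k\in d}L_{k,t}
$$

are then almost surely positive and finite, with integrable logarithms, whichever streams are active.

Fix a group $S$ of size $m$. Put $c=h\cap S$ and suppose that $l=|c|\ge1$. For $d\subseteq S$, let $Q_d$ be the law of all $K$ streams when the active set is $d\cup(h\setminus S)$. Thus $Q_c$ is the true law, and $P_0=Q_\varnothing$ satisfies $H_S$. For a probability vector $w$ on the nonempty subsets of $S$, define

$$
E^w_t=\sum_d w_dL_{d,t},
\qquad
\bar Q_w=\sum_d w_dQ_d .
$$

The weights have *full support* if every $w_d$ is positive. PEM statistics are those for which $w_d$ depends only on $|d|$. Their two *corners* are the arithmetic mean, with $w$ uniform on singletons, and the product, with $w_S=1$. Write $\mathbb E_0$, $\mathbb E_d$ and $\mathbb E_w$ for expectation under $P_0$, $Q_d$ and $\bar Q_w$.

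Two facts carry the proofs. First, by independence, $E^w_t$ is the density of $\bar Q_w$ with respect to $P_0$ on $\mathcal F_t$. Hence every nonnegative $\mathcal F_t$-measurable $Y$ satisfies

$$
\mathbb E_w[Y/E^w_t]=\mathbb E_0[Y],
\qquad\text{and in particular}\qquad
\mathbb E_c[Y/L_{c,t}]=\mathbb E_0[Y]. \tag{1}
$$

Second, the strong law gives, $Q_c$-almost surely,

$$
t^{-1}\log L_{d,t}\longrightarrow g_d:=|d\cap c|\,D-|d\setminus c|\,\bar D . \tag{2}
$$

### 2.2. Error criterion and rejection times

A rule rejects $H_S$ at an $(\mathcal F_t)$-stopping time $\sigma$, so it may use all $K$ streams. Validity at level $\alpha$ through a horizon $N$ implies

$$
P_0(\sigma\le N)\le\alpha, \tag{3}
$$

which is all we require of a competing rule. Similarly, an *e-value at time $t$* will mean a nonnegative $\mathcal F_t$-measurable $Y$ with $\mathbb E_0Y\le1$. This includes the time-$t$ value of any e-process for $H_S$, that is, any nonnegative adapted process with null mean at most one at all bounded stopping times. The mixture is itself an e-process, because $\mathbb E_0E^w_\rho=\sum_t\bar Q_w(\rho=t)=1$ for bounded stopping times $\rho$, whichever streams outside $S$ are active.

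With $\inf\varnothing=\infty$, the *uncapped* and *deployed* rejection times are

$$
\tau_\alpha=\inf\{t:E^w_t\ge1/\alpha\},
\qquad
\hat\tau_\alpha=\inf\{t\le N_\alpha:E^w_t\ge b_\alpha\}.
$$

A deterministic boundary $b_\alpha\le1/\alpha$ is *feasible* if $\hat\tau_\alpha$ satisfies (3) with $N=N_\alpha$. Independently calibrated boundaries are covered by conditioning on a feasible calibration outcome. Ville's (1939) threshold $1/\alpha$ is always feasible: (1) gives $P_0(\tau_\alpha=t)\le\alpha\bar Q_w(\tau_\alpha=t)$, and we sum over $t$.

Closed testing (Marcus, Peritz and Gabriel, 1976) rejects $H_k$ at the largest of the rejection times of the groups $S\ni k$. We call this the uncapped or deployed *closure time*.

### 2.3. Existing approaches

The standard lower bound for sequential tests changes measure at the stopping time. It must then control the likelihood ratio at a random time, which it does through a running maximum and a cutoff. See Lai (1981) and Tartakovsky, Nikiforov and Basseville (2014, Lemma 3.4.1); the change of measure goes back to Wald (1945). DH follow this route in their Appendix H.2. So do Fellouris and Tartakovsky (2016, Theorem 3.1), whose paper is the closest predecessor. It proves first-order optimality of mixtures over an unknown active subset, for tests with two error constraints.

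Recent work treats general composite nulls and tests valid over an unlimited horizon. Agrawal, Ram and Ramdas (2026, Theorem 3.1) bound the delay of power-one tests from below in expectation, and almost surely along a grid of levels or for nested tests. Ramdas (2026) and Degenne and Serré (2026) identify the sharp constant for expected delay. Those papers address a harder problem. Our step-by-step comparison in §5 is with the direct proof for the present model.

The ideas used here have the following sources.

- Identity (1) is the simple-null case of the numeraire property (Larsson, Ramdas and Ruf, 2025). Its use to bound almost-sure growth follows Algoet and Cover (1988).
- Our lower bound is the strong converse of Stein's lemma (see Polyanskiy and Wu, 2025), written as a factorization and applied to the event of rejection by a deadline. We claim no priority for applying a fixed-sample bound to a stopping time.
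- Inverting a growth rate to obtain a crossing time is a standard renewal argument. Ram and Ramdas (2026, Proposition 5.3) state a version for nondecreasing evidence processes.
- Expected-log optimality of a likelihood ratio is Gibbs' inequality; for e-processes see Koolen and Grünwald (2022). The worst-case criterion is due to Grünwald, de Heide and Koolen (2024). DH identified the least favorable prior in this model and the monotonicity that makes it least favorable.

## 3. The proposed argument: change of measure at the deadline

Whether a rule has rejected by round $n$ is an event in $\mathcal F_n$. We can therefore use the likelihood ratio at $n$, even on paths where the rule stopped earlier. For $A=\{\sigma\le n\}$ with $n\le N$, write

$$
\mathbf 1_A=\frac{\mathbf 1_A}{\alpha L_{c,n}}\cdot\alpha L_{c,n}. \tag{4}
$$

By (1) and (3), the first factor has mean at most one under the true law. The second factor does not depend on the rule. It tends to zero when $n$ is a fixed fraction, less than one, of $\log(1/\alpha)/(lD)$. So the indicator tends to zero in probability, which is the lower bound.

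For attainment, a finite mixture grows at the rate of its fastest component. By (2), the true subset $c$ is the unique fastest subset. A mixture therefore has the optimal rate exactly when it includes $c$.

## 4. Theoretical guarantees

We state the rate results first and the expected-log results second. The two proofs are independent of each other.

### 4.1. Rejection time for an intersection

One growth rate determines the first-order behavior of each mixture. Put

$$
t_\alpha=\frac{\log(1/\alpha)}{lD},
\qquad
g=\max\{g_d:w_d>0\}.
$$

In §§4.1–4.2, probabilities are under $Q_c$, and $\alpha\downarrow0$ with $f_0$, $f_A$, $K$, $h$, $S$ and the weights fixed.

**Theorem 4.1 (Rate optimality).** *In the model of §2.1, the following hold.*

*(i) Lower bound. Let the stopping times $\sigma_\alpha$ satisfy (3) with horizons $N_\alpha\ge t_\alpha$. For every $\epsilon\in(0,1)$,*

$$
Q_c\bigl(\sigma_\alpha\le(1-\epsilon)t_\alpha\bigr)\longrightarrow0 .
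$$

*(ii) Mixtures. Almost surely,*

$$
\lim_{t\to\infty}\frac{\log E^w_t}{t}=g,
\qquad
\lim_{\alpha\downarrow0}\frac{\log(1/\alpha)}{\tau_\alpha}=\max(g,0).
$$

*Moreover $g\le lD$, with equality if and only if $w_c>0$. In that case $\tau_\alpha/t_\alpha\to1$ almost surely.*

*(iii) Corners. The arithmetic mean has $g=D$, and the product has $g=lD-(m-l)\bar D$. They attain the rate $lD$ only at $l=1$ and $l=m$, respectively. For the product:*

- *If $g>0$, then $\tau_\alpha/t_\alpha\to lD/g$ almost surely.*
- *If $g<0$, then $\sup_tE^w_t<\infty$ almost surely. The probability $Q_c(\tau_\alpha<\infty)$ is positive at each $\alpha$ and tends to zero.*
- *If $g=0$, then almost surely every $\tau_\alpha$ is finite and $\tau_\alpha/t_\alpha\to\infty$.*

The proof is in Appendices A.1 and A.2.

This contains DH's Proposition 4.12. Part (ii) allows nonexchangeable weights and gives an almost-sure limit, where that proposition gives an almost-sure upper limit and convergence in probability. Full support ensures $w_c>0$ for every nonempty $c$, so one mixture is optimal at all configurations.

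### 4.2. Finite horizons and individual hypotheses

The optimal rate survives a horizon long enough to contain the crossing. Under closed testing, the slowest groups are those with one active stream.

**Corollary 4.2 (The gain from pooling and its limit).** *In the same setting:*

*(a) Every sequence $(Y_t)$ of e-values at times $t=1,2,\dots$ satisfies $\limsup_t t^{-1}\log Y_t\le lD$ almost surely.*

*(b) Suppose that $w_c>0$, the boundaries $b_\alpha\le1/\alpha$ are feasible, and $\liminf N_\alpha/t_\alpha>1$. Then $Q_c(\tau_\alpha\le N_\alpha)\to1$, $\limsup\hat\tau_\alpha/t_\alpha\le1$ almost surely, and $\hat\tau_\alpha/t_\alpha\to1$ in probability.*

*(c) Let $k\in h$, give every group fixed full-support weights, and put $s_\alpha=\log(1/\alpha)/D$. The uncapped closure time of $H_k$, divided by $s_\alpha$, tends to one almost surely. If all boundaries are feasible and $\liminf N_\alpha/s_\alpha>1$, the conclusions of (b) hold for the closure times with $s_\alpha$ in place of $t_\alpha$. Any procedure with strong family-wise error at most $\alpha$ through $N_\alpha\ge s_\alpha$ rejects $H_k$ by $(1-\epsilon)s_\alpha$ with probability tending to zero, for each $\epsilon\in(0,1)$.*

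The proof is in Appendix A.3. Together with Theorem 4.1, this gives DH's Corollary 4.13.

### 4.3. Expected log evidence

Identity (1) also determines the best e-value at a fixed time. Write $\mathrm{KL}_t(w)=\mathbb E_w\log E^w_t$ for the divergence of $\bar Q_w$ from $P_0$ on $\mathcal F_t$. It is unchanged if only the streams in $S$ are observed.

**Theorem 4.3 (Bayes and worst-case optimality).** *In the model of §2.1, fix $t\ge1$ and let $Y$ range over e-values at time $t$.*

*(i) For every prior $w$, the unique maximizer of $\mathbb E_w\log Y$, up to null sets, is $E^w_t$. Moreover, $E^{w'}_t=E^w_t$ almost surely only if $w'=w$.*

*(ii) Let $u$ be uniform on the singletons of $S$. Then*

$$
\max_Y\ \min_{\varnothing\ne d\subseteq S}\mathbb E_d\log Y=\min_w\mathrm{KL}_t(w).
$$

*The arithmetic mean $E^u_t$ attains the maximum, and $u$ is the only minimizer on the right.*

The proof is in Appendix B.

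The optimal weights do not depend on $t$, and each mixture is an e-process that uses only the streams in $S$. Theorem 4.3 therefore gives DH's Theorems 4.5 and 4.8 and Proposition 4.9.

## 5. Comparison with existing proofs

The main saving in the rate theorem comes from never evaluating a likelihood ratio at a competitor's stopping time. The running maximum in the standard proof serves only to control that value, so it disappears. Factorization (4) then removes the cutoff and the split into two events. Table 1 lists the other differences.

*Table 1. What each part of the proof uses.*

| Claim | Dubey and Huo (2026) | This paper |
|---|---|---|
| Delay lower bound | Stopped change of measure, cutoff with a second slack parameter, strong law for a running maximum | Factorization (4) at one deterministic time |
| Mixture delay | Oracle inequality, hitting-time law, e-process validity, and the lower bound | One growth limit for all weights, then its inverse |
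| Corner rates | A calculation for each corner | Substitution into $g$ |
| Delay for $H_k$ | Multiplicity-penalty corollary and single-stream ceiling | Maximum of finitely many limits |
| Worst-case optimum | Sion's theorem, first-order conditions, size-bias coupling, strict convexity of KL | One sign check and one chain of inequalities |

We claim no real saving in two places. The Bayes step is Gibbs' inequality in both papers. The zero-drift product case rests on a classical random-walk fact that DH quote, and we prove it only to keep the argument self-contained.

## 6. Discussion

The lower bound uses little of the model. Its proof needs only (1), (3) and convergence of $t^{-1}\log L_{c,t}$ in probability to a positive finite constant. Independence across streams supplies the product form of the likelihood ratios and the rates in (2). Symmetry among the streams is what makes the arithmetic mean the worst-case optimum.

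The delay statements remain first order, as they are in DH. They do not order rejection times at a fixed level or a fixed horizon. We have not revisited DH's results on boundary calibration, sufficiency, power envelopes, the pathwise closure sandwich or the shape of optimal stopping boundaries.

## Appendix A. Proofs of the rate results

### A.1. The lower bound and its attainment

*Proof of Theorem 4.1(i).* Take $n=\lfloor(1-\epsilon)t_\alpha\rfloor\le N_\alpha$ and $A=\{\sigma_\alpha\le n\}\in\mathcal F_n$. By (1) and (3) for the first relation, and (2) for the second,

$$
\mathbb E_c\!\left[\frac{\mathbf 1_A}{\alpha L_{c,n}}\right]=\frac{P_0(A)}{\alpha}\le1,
\qquad
\alpha L_{c,n}=\alpha^{\epsilon+o(1)}\longrightarrow0\quad\text{almost surely}.
$$

The first factor in (4) is thus bounded in probability, by Markov's inequality, and the second tends to zero. Their product $\mathbf 1_A$ tends to zero in probability, that is, $Q_c(A)\to0$. ∎

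*Proof of Theorem 4.1(ii).* The ratio of $E^w_t$ to $\max\{L_{d,t}:w_d>0\}$ lies between the smallest positive weight and one. By (2), $z_t=\log E^w_t$ therefore satisfies $z_t/t\to g$ almost surely. Fix such a path and put $x=\log(1/\alpha)$.

- If $a>\max(g,0)$, then $C=\sup_t(z_t-at)$ is finite, so $\tau_\alpha\ge(x-C)/a$.
- If $0<a<g$, then $z_t\ge at$ for all large $t$, so $\tau_\alpha\le\lceil x/a\rceil$ for all large $x$.

Letting $a$ approach $\max(g,0)$ gives $x/\tau_\alpha\to\max(g,0)$. Finally, (2) shows that $g_d\le lD$, with equality exactly when $d=c$. ∎

### A.2. The corners

*Proof of Theorem 4.1(iii).* A singleton has $g_{\{k\}}=D$ if $k\in c$ and $g_{\{k\}}=-\bar D$ otherwise, while $g_S=lD-(m-l)\bar D$. This gives both values of $g$, and part (ii) gives the stated limits of $\tau_\alpha/t_\alpha$. If $g<0$, then $E^w_t\to0$ almost surely. Its supremum is then finite, so $Q_c(\tau_\alpha<\infty)\to0$.

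Two claims about crossing a fixed level remain. The logarithm of the product is a random walk with i.i.d. integrable increments $\xi_s$ of mean $g$. The set $\{f_A>f_0\}$ has positive probability under both densities, so $Q_c(\xi_1>\delta)>0$ for some $\delta>0$. A long enough run of such increments reaches any level, so the crossing probability is positive.

For $g=0$ we must show that $M=\sup_{t\ge0}(\xi_1+\dots+\xi_t)$ is almost surely infinite. This is classical (Chung and Fuchs, 1951), and we derive it from the recursion of Lindley (1952). Let $M'$ be the same supremum formed from $\xi_2,\xi_3,\dots$. It has the law of $M$, is independent of $\xi_1$, and satisfies

$$
M=\max(0,\xi_1+M').
$$

For $a>0$, the difference $\min(M,a)-\min(M',a)$ has mean zero and absolute value at most $|\xi_1|$. Dominated convergence as $a\to\infty$, and then independence, give

$$
\mathbb E_c[M-M';\,M'<\infty]=0=\mathbb E_c[\xi_1;\,M'<\infty].
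$$

Since $M\ge\xi_1+M'$, it follows that $M=\xi_1+M'$ almost surely; on $\{M'=\infty\}$ both sides are infinite. If $\mathbb E_ce^{-M}$ were positive, independence would now force $\mathbb E_ce^{-\xi_1}=1$. But $\xi_1$ is nonconstant with mean zero, so strict Jensen's inequality gives $\mathbb E_ce^{-\xi_1}>1$. Hence $M=\infty$ almost surely. ∎

### A.3. Horizons and closure

*Proof of Corollary 4.2.* (a) By (1), the sum $\sum_{t\ge1}Y_t/(t^2L_{c,t})$ has finite $Q_c$-mean. Hence almost surely $Y_t\le t^2L_{c,t}$ for all large $t$, and (2) applies.

(b) By Theorem 4.1(ii) and the horizon condition, almost surely $\tau_\alpha\le N_\alpha$ for all small $\alpha$. For those $\alpha$ we have $\hat\tau_\alpha\le\tau_\alpha$, because $b_\alpha\le1/\alpha$. This proves the first two claims. Feasibility lets us apply Theorem 4.1(i) to $\hat\tau_\alpha$, which proves the third.

(c) For a group $S\ni k$, the benchmark $t_\alpha$ equals $s_\alpha/|h\cap S|$. This is at most $s_\alpha$, with equality for $S=\{k\}$. Apply Theorem 4.1(ii), or part (b), to each of these finitely many groups and take the maximum. For the last claim take $S=\{k\}$. Then $H_k$ is true under $P_0$, so family-wise error control implies (3) for its rejection time, and Theorem 4.1(i) applies. ∎

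## Appendix B. Proofs of expected-log optimality

Every mixture has an integrable logarithm under every $Q_d$, because $|\log E^w_t|\le\sum_{k\in S}|\log L_{k,t}|$. All the laws involved have the same null sets in $\mathcal F_t$.

*Proof of Theorem 4.3(i).* The inequality $\log y\le y-1$ and identity (1) give

$$
\mathbb E_w\log(Y/E^w_t)\le\mathbb E_0Y-1\le0,
$$

where the left side may be $-\infty$. It can equal zero only if $Y=E^w_t$ almost surely, since $\log y<y-1$ for $y\ne1$.

Now suppose that $E^{w'}_t=E^w_t$ almost surely. The polynomial $\sum_d(w_d-w'_d)\prod_{k\in d}x_k$ then vanishes on the $P_0$-support of $(L_{k,t})_{k\in S}$, which is a product set by independence. Each factor of that set has at least two points, since $\mathbb E_0L_{k,t}=1$ and $\mathbb E_0\log L_{k,t}<0$. The polynomial is affine in each variable, so it vanishes identically. Thus $w'=w$. ∎

*Proof of Theorem 4.3(ii).* Write $U=E^u_t$. By symmetry, $\mathbb E_{\{j\}}\log U$ has the same value for every $j\in S$, namely $v=\mathbb E_u\log U$.

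Activating one more stream cannot lower this expectation. For $k\in S\setminus d$, let $U'$ be $U$ with $L_{k,t}$ replaced by one. Under $Q_d$, the variable $L_{k,t}$ has mean one and is independent of $U'$, and $\log U'$ is integrable. Hence

$$
\mathbb E_{d\cup\{k\}}\log U-\mathbb E_d\log U
=\mathbb E_d\bigl[(L_{k,t}-1)\log U\bigr]
=\mathbb E_d\bigl[(L_{k,t}-1)\log(U/U')\bigr]\ge0,
$$

because the last two factors have the same sign. Thus $\min_{d\ne\varnothing}\mathbb E_d\log U=v$.

For every e-value $Y$ and prior $w$, two applications of part (i) now give

$$
\min_{d\ne\varnothing}\mathbb E_d\log Y\ \le\ \mathbb E_u\log Y\ \le\ v\ \le\ \mathbb E_w\log U\ \le\ \mathrm{KL}_t(w).
$$

Taking $Y=U$ and $w=u$ makes every inequality an equality, which proves the minimax identity and attainment. If $\mathrm{KL}_t(w)=v$, the last inequality is an equality. Part (i) then gives $U=E^w_t$ almost surely, and so $w=u$. ∎
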